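\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pne}{P^{\mathrm{ne}}}
\newcommand{\Popt}{P^{\mathrm{opt}}}
\newcommand{\xn}{x_{\mathrm{n}}}

\begin{document}
\begin{frontmatter}

\title{Exact Safety Limits of Fixed V2V Warning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a recent equilibrium model, wider adoption of vehicle-to-vehicle (V2V) warnings can make accidents more likely. The known remedy retunes the warnings at each adoption level, using full knowledge of the drivers and the road. We determine what one fixed rule can guarantee without this knowledge, when drivers are Bayesian and false alarms are allowed. One broadcast rule keeps the accident probability within a factor of about \(1.635\) of the best tuned broadcast in every instance, and no fixed rule does better. The corresponding factor for the known remedy is \(2\). With \(m\ge2\) equally populated private channels, the optimal factor against tuned \(m\)-channel rules is \(1/(1-e^{-1/H_m})\), where \(H_m\) is the harmonic number. For every \(m\), we find the exact trade-off between this factor and the largest adverse effect of adoption.
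\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
A vehicle-to-vehicle (V2V) warning system informs drivers even when it is quiet. A driver who sees no warning concludes that the road is probably clear and may take less care. This response changes the frequency of accidents, which changes what every driver believes. The value of a warning rule thus depends on quantities that are hard to measure, such as the cost that drivers attach to a crash and the way risk grows with reckless driving. Yet a rule written into a standard must serve many roads and every stage of deployment.

Harmful information is a familiar phenomenon in routing games \citep{acemoglu2018}. Bayesian persuasion \citep{kamenica2011} offers a way to control it, and private messages can be much more effective than public ones \citep{dughmi2017,arieli2019,nachbar2020}. For routing with partial participation, \citet{zhu2022} show that the optimal cost over a class of private policies does not increase with participation, while public policies can suffer from reaching too many drivers. \citet{iyer2023} study receivers whose prior is the stationary law of a process driven by their own actions, a feedback similar to the one considered here.

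Other work asks how much the designer needs to know. \citet{zu2021} let her learn an unknown prior over time. \citet{babichenko2022} consider a fixed prior and an unknown receiver utility that is monotone in the state. They show that additive regret at most \(1/e\) is achievable, using a continuum of messages, but that no constant multiplicative guarantee is.

The closest work is that of \citet{liu2026}, who correct and extend the hazard-warning model of \citet{gould2022,gould2023}. Their designer displays each detected accident with probability \(\beta\). They show by example that, for fixed \(\beta\), adoption can raise the accident probability. They then prove that this cannot happen if \(\beta\) is optimized at each adoption level. The optimal \(\beta\) depends on all the model parameters, and it is compared only with other values of \(\beta\).

We ask how far these results can be improved by a rule that is never retuned. The rule may use arbitrary messages, including false alarms, sent on \(m\) private channels with equal audiences. The case \(m=1\) is a broadcast. The \emph{adverse factor} of a rule is the largest factor by which adoption can raise the accident probability. Its \emph{competitive ratio} compares it, in the worst case, with the best \(m\)-channel rule tuned to the instance. We obtain the following.
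\begin{itemize}
\item We compute the adverse factor of every broadcast rule. It is \(1/(1-\beta)\) for display probability \(\beta\). We also show that the optimized policy of \citet{liu2026} loses a worst-case factor of exactly \(m+1\) against tuned \(m\)-channel rules.
\item For broadcasts, we characterize the achievable pairs of adverse factor and competitive ratio. The least ratio is about \(1.635\). It falls to \(e/(e-1)\) as a known lower bound on accident costs tends to infinity.
\item We give the corresponding characterization for each \(m\ge2\). The least ratio is \(1/(1-e^{-1/H_m})\), which grows like \(\ln m\). Excluding all adverse effects raises it to \(m+1\).
\end{itemize}
Our lower bounds use identical drivers, as in \citet{liu2026}. Our rules meet their guarantees for any distribution of accident costs that is independent of equipment and channel.

Section~\ref{sec:model} describes the model, Section~\ref{sec:results} gives the theorems, and Section~\ref{sec:proofs} proves them. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} address their interpretation and scope.

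\section{Model}
\label{sec:model}
\subsection{Model Setup}
There is a unit mass of drivers, of which a fraction \(y\in[0,1]\) is V2V-equipped. A careful driver pays \(1\) if there is no accident, and a reckless driver pays her \emph{accident cost} \(r\) if there is one. All other costs are zero.

Fix a constant \(r_0\ge1\). An \emph{instance} consists of a distribution \(\mu\) of accident costs on \((r_0,\infty)\) and two continuous, weakly increasing functions \(p,q:[0,1]\to[0,1]\). Here \(p(z)\) is the accident risk created by a reckless mass \(z\), and \(q(y)\) is the probability that an accident is detected.

The equipped drivers are split equally among \(m\) channels. Costs have distribution \(\mu\) on each channel and among the unequipped. A \emph{rule} is a pair \(\pi=(\nu_0,\nu_1)\) of probability laws for a message vector \(s=(s_1,\dots,s_m)\), with entries in any measurable space. The vector is drawn from \(\nu_1\) if an accident is detected and from \(\nu_0\) otherwise. Drivers know the rule, and those on channel \(i\) observe only \(s_i\).

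Let \(L_i=L_i(s_i)\in[0,\infty]\) be the likelihood ratio of the \(i\)-th marginal of \(\nu_1\) to that of \(\nu_0\). Writing \(\E_0,\E_1\) for expectation under the two laws, we have
\begin{equation}
\label{eq:lr}
\E_0L_i\le1,\qquad
\nu_1(L_i\le\ell)=\E_0\bigl[L_i\mathbf 1_{\{L_i\le\ell\}}\bigr]
\end{equation}
for every finite \(\ell\).

\subsection{Equilibrium Definition}
Let \(P\) be the accident probability, and abbreviate \(q(y)\) to \(q\). A driver's posterior odds of an accident are \(Pv/(1-P)\), where \(v=1\) if she is unequipped and \(v=1-q+qL_i\) if she is on channel \(i\). Cost minimization requires the reckless fraction \(x\) of her group to satisfy
\begin{equation}
\label{eq:response}
\mu\{r:rPv<1-P\}\le x\le\mu\{r:rPv\le1-P\}.
\end{equation}
A message with \(L_i=\infty\) proves that an accident occurred, and then we require \(x=0\).

An \emph{equilibrium} consists of \(P\in[0,1]\), a fraction \(\xn\) for the unequipped, and measurable fractions \(x_i(s_i)\). They must obey these requirements and the consistency equation
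\begin{equation}
\label{eq:consistency}
P=(1-Pq)\,\E_0\,p(D)+Pq\,\E_1\,p(D),
\end{equation}
where the realized reckless mass is
\[
D(s)=(1-y)\xn+\frac ym\sum_{i=1}^m x_i(s_i).
\]
By Lemma~\ref{lem:unique} below, equilibria exist and all have the same accident probability, denoted \(\Pne(\pi,y)\).

Let \(\pi_\beta\) be the rule that warns all channels with probability \(\beta\) after a detection and is otherwise quiet. Its likelihood ratios are \(\infty\) and \(1-\beta\). With \(r_0=1\), a point mass \(\mu\), and the rule \(\pi_\beta\), conditions \eqref{eq:response}--\eqref{eq:consistency} are exactly the corrected model of \citet{liu2026}.

\subsection{Performance Measures}
For a given instance, let \(\Popt_m(y)\) be the infimum of \(\Pne(\sigma,y)\) over all \(m\)-channel rules \(\sigma\). The \emph{adverse factor} \(\alpha(\pi)\) and the \emph{competitive ratio} \(\rho(\pi)\) are the least numbers \(\alpha,\rho\ge1\) such that, in every instance,
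\begin{align*}
\Pne(\pi,y')&\le\alpha\,\Pne(\pi,y)&&\text{for all }y\le y',\\
\Pne(\pi,y)&\le\rho\,\Popt_m(y)&&\text{for all }y.
\end{align*}
Each is infinite if no such number exists. A pair \((\alpha,\rho)\) is \emph{achievable} if a single rule has \(\alpha(\pi)\le\alpha\) and \(\rho(\pi)\le\rho\).

\subsection{Notation}
We write \(L_{(1)}\ge\dots\ge L_{(m)}\) for the sorted likelihood ratios, and simply \(L\) when \(m=1\). The harmonic number is \(H_m=\sum_{j=1}^m1/j\). When two equilibria are compared, all quantities of the second carry a prime or a star.

\section{Main Results}
\label{sec:results}
We begin by measuring the adverse effect and the known remedy. We then give the exact limits of fixed rules, which Table~\ref{tb:ratios} summarizes.

\subsection{The Adverse Effect and the Known Remedy}
The example of \citet{liu2026} reflects a property of every informative broadcast.
\begin{thm}
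\label{thm:adverse}
Let \(m=1\), and let \(\ell_{\min}\) be the essential infimum of \(L\) under \(\nu_0\). Then \(\alpha(\pi)=1/\ell_{\min}\), with \(1/0=\infty\). In particular, \(\alpha(\pi_\beta)=1/(1-\beta)\), and \(\alpha(\pi)=1\) only if \(\nu_0=\nu_1\).
\end{thm}
For identical drivers, optimizing \(\beta\) removes the adverse effect. It can nevertheless leave the road far from its best attainable safety.
\begin{thm}
\label{thm:tuned}
For each \(m\ge1\), the least constant \(C\) such that
\[
\inf_{\beta\in[0,1]}\Pne(\pi_\beta,y)\le C\,\Popt_m(y)
\]
for all instances and all \(y\) is \(C=m+1\).
\end{thm}

\subsection{Optimal Fixed Broadcasts}
A fixed broadcast can improve on the factor \(2\) in Theorem~\ref{thm:tuned}, but only by admitting some adverse effect.
\begin{thm}
\label{thm:broadcast}
Let \(m=1\) and \(1\le\alpha\le\rho\le2\). The pair \((\alpha,\rho)\) is achievable if and only if
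\begin{equation}
\label{eq:frontier-one}
\alpha\,e^{\rho/\alpha-\rho}\le(\rho-1)\Bigl(1+\frac{2-\rho}{r_0}\Bigr)^{r_0}.
\end{equation}
The least competitive ratio of any broadcast rule is the unique \(\rho\in(1,2)\) that gives equality when \(\alpha=\rho\). It tends to \(e/(e-1)\) as \(r_0\to\infty\).
\end{thm}
The stated range loses nothing: the proof shows that every broadcast has \(\alpha(\pi)\le\rho(\pi)\), and \((1,2)\) is achievable. Under the original assumption \(r>1\), the least ratio solves
\[
\rho=(\rho-1)(3-\rho)\,e^{\rho-1},\qquad \rho\approx1.635.
\]
Intermediate points are also useful. For example, \((1.1,1.76)\) is achievable.

\subsection{Optimal Fixed Rules on Several Channels}
Additional channels strengthen the tuned benchmark, and a fixed rule can follow it only up to a logarithmic factor.
\begin{thm}
\label{thm:channels}
Let \(m\ge2\), \(\alpha\ge1\), and \(\rho>1\). For every \(r_0\ge1\), the pair \((\alpha,\rho)\) is achievable if and only if
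\begin{equation}
\label{eq:frontier-many}
\frac1m\sum_{j=1}^m\int_0^1\max\Bigl\{\frac1\alpha,\frac{m}{j(\rho-u)}\Bigr\}\,du\le1.
\end{equation}
The least competitive ratio of any \(m\)-channel rule is
\[
\frac1{1-e^{-1/H_m}}=H_m+\frac12+O(1/H_m).
\]
\end{thm}
For \(\alpha=1\), condition \eqref{eq:frontier-many} reads \(\rho\ge m+1\). For any \(\alpha>1\), bounding the maximum by the sum shows that \(\rho=1+\alpha H_m/(\alpha-1)\) suffices. Thus any fixed tolerance for adverse effects reduces the ratio from linear to logarithmic in \(m\).

\begin{table}[t]
\centering
\caption{Worst-case ratio to \(\Popt_m\) for \(r_0=1\). The last row is rounded.}
\label{tb:ratios}
\begin{tabular}{l|cccc}
\toprule
Number of channels & 1 & 2 & 10 & 100\\
\midrule
\(\beta\) tuned to the instance & 2 & 3 & 11 & 101\\
Best fixed rule with \(\alpha=1\) & 2 & 3 & 11 & 101\\
Best fixed rule & 1.635 & 2.055 & 3.457 & 5.703\\
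\bottomrule
\end{tabular}
\end{table}

\section{Proofs}
\label{sec:proofs}
After recording basic properties of equilibria, we proceed in three steps:
\begin{itemize}
\item A family of test instances yields lower bounds on the likelihood ratios of any good rule.
\item Comparisons between equilibria yield sufficient conditions that apply to all instances.
\item We construct rules for which the two sets of conditions meet, which proves the theorems.
\end{itemize}

\subsection{Equilibrium Properties}
Consider two groups with the same \(\mu\), possibly in different equilibria, with data \((P,v,x)\) and \((P',v',x')\), where \(v,v'\) are finite. By \eqref{eq:response}, we have \(x'\le x\) in each of these cases:
\begin{itemize}
\item[(M1)] \(P<P'\) and \(Pv\le P'v'\);
\item[(M2)] \(P,P'<1\) and \(Pv/(1-P)<P'v'/(1-P')\).
\end{itemize}
Indeed, in both cases \(rP'v'\le1-P'\) implies \(rPv<1-P\). Likewise, within one equilibrium with \(q>0\),
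\begin{equation}
\label{eq:order}
L_i(s_i')>L_i(s_i)\implies x_i(s_i')\le x_i(s_i).
\end{equation}
This includes the case \(P=0\), where \(x_i=1\) whenever \(L_i\) is finite.

\begin{lem}
\label{lem:unique}
For every instance, rule, and adoption level, an equilibrium exists, and its accident probability is unique.
\end{lem}
\begin{pf}[Lemma~\ref{lem:unique}]
Let \(\Psi^-(P)\) and \(\Psi^+(P)\) be the right side of \eqref{eq:consistency} when all fractions take their lower, respectively upper, values in \eqref{eq:response}. By Fatou's lemma, \(\Psi^-\) is lower semicontinuous and \(\Psi^+\) is upper semicontinuous. Kakutani's theorem gives \(P\in[\Psi^-(P),\Psi^+(P)]\). Since \(p\) is continuous, some convex combination of the two extreme profiles satisfies \eqref{eq:consistency}.

Suppose two equilibria have \(P<P'\). Then \(D'\le D\) by (M1). Put \(a_t=\E_t\,p(D)\) and
\[
h(z)=(1-zq)a_0+zqa_1-z.
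\]
We have \(h(P)=0\le h(P')\), while the slope \(q(a_1-a_0)-1\) is nonpositive. Hence \(q=a_1=1\) and \(a_0=0\), which forces \(\E_1D>\E_0D\). However, by \eqref{eq:order}, the values of \(x_i\) on \(\{L_i>1\}\) are no larger than its values on \(\{L_i<1\}\). Thus \(\E_1x_i\le\E_0x_i\) for every \(i\), a contradiction.
\end{pf}

\subsection{Necessary Conditions}
For \(u\in(0,1)\), define the quantiles
\[
Q_j(u)=\inf\{\ell:\nu_0(L_{(j)}\le\ell)\ge u\}.
\]
\begin{prop}
\label{prop:necessary}
Let \(\pi\) be a rule, and let \(\alpha,\rho\) be finite.
\begin{itemize}
\item[(a)] If \(\alpha(\pi)\le\alpha\), then every \(L_i\) is at least \(1/\alpha\), \(\nu_0\)-almost surely.
\item[(b)] Suppose \(\rho(\pi)\le\rho\). Fix \(j\), \(r>r_0\), and \(\ell\in(0,\infty)\), and put \(F_t=\nu_t(L_{(j)}\le\ell)\). If \(F_0>0\) and \(r\ell F_0+F_1\ge1\), then
\begin{equation}
\label{eq:test}
r\ell(\rho-F_0)\ge\frac{rm}{j}+1-\rho+F_1.
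\end{equation}
\item[(c)] If \(\rho(\pi)\le\rho\), then \(Q_j(u)\ge m/(j(\rho-u))\) for all \(j\) and \(u\).
\end{itemize}
\end{prop}
For \(c\in(0,1]\), let \(T(j,r,c)\) be the instance in which every driver has cost \(r\), \(q(y)=y\), and
\[
p(z)=c\,\min\bigl\{1,\max\{0,\,mz-m+j\}\bigr\}.
\]
At full adoption, the risk is \(0\) if \(j\) channels are entirely careful, and it is \(c\) if \(m-j+1\) channels are entirely reckless. The next lemma uses the standard persuasion device of making a warned receiver indifferent \citep{kamenica2011}, applied to random subsets of receivers as in private persuasion \citep{arieli2019}.

\begin{lem}
\label{lem:benchmark}
In the instance \(T(j,r,c)\),
\[
\Popt_m(1)\le\frac1{1+1/c+rm/j}.
\]
\end{lem}
\begin{pf}[Lemma~\ref{lem:benchmark}]
Let \(P^*\) be the right side, and set \(\varphi=crm/(j+crm)\). After a detection, warn every channel. Otherwise, with probability \(\varphi\) warn a uniformly random set of \(j\) channels, and with the remaining probability warn none. A warning has likelihood ratio \(m/(j\varphi)\), and its absence has likelihood ratio \(0\). Moreover,
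\[
\frac{P^*}{1-P^*}=\frac{j\varphi}{rm}=c(1-\varphi).
\]
By the first equality, warned drivers are indifferent at \(P^*\). Let them be careful, and let all others be reckless. Then \(\E_0\,p(D)=c(1-\varphi)\) and \(\E_1\,p(D)=0\), so \eqref{eq:consistency} holds. By Lemma~\ref{lem:unique}, this rule has accident probability \(P^*\).
\end{pf}

\begin{pf}[Proposition~\ref{prop:necessary}]
For (a), take any finite \(\ell>0\) with \(b:=\nu_0(L_i\le\ell)/m>0\). Let every driver have cost \(r\), and let \(p(z)=z\) and \(q(y)=y\). At \(y=0\), we have \(P\le1/(1+r)\), since otherwise everyone is careful and \(P=0\).

At \(y=1\), suppose \(P<1/(1+r\ell)\). Then channel \(i\) is entirely reckless whenever \(L_i\le\ell\), so \(P\ge(1-P)b\). This is impossible for large \(r\). Hence \(\alpha\ge(1+r)/(1+r\ell)\) for all large \(r\), and so \(\ell\ge1/\alpha\).

For (b), use \(T(j,r,c)\) at \(y=1\), with \(1/c=r\ell F_0+F_1\). Put \(\bar P=1/(1+r\ell)\), and suppose \(P=\Pne(\pi,1)<\bar P\). Whenever \(L_{(j)}\le\ell\), at least \(m-j+1\) channels are entirely reckless. Therefore
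\[
P-c\bigl((1-P)F_0+PF_1\bigr)\ge0.
\]
The left side is affine in \(P\), negative at \(0\), and zero at \(\bar P\). This is a contradiction, so \(\Pne(\pi,1)\ge\bar P\). Lemma~\ref{lem:benchmark} now gives
\[
1+r\ell F_0+F_1+\frac{rm}j\le\rho(1+r\ell),
\]
which is \eqref{eq:test}.

For (c), take \(\ell>Q_j(u)\), so that \(F_0\ge u\). Part (b) applies for all large \(r\). Dividing by \(r\) and letting \(r\to\infty\) gives \(\ell(\rho-u)\ge m/j\). Finally, let \(\ell\downarrow Q_j(u)\).
\end{pf}

\subsection{Sufficient Conditions}
The competitive ratio can be controlled through one statistic of the message vector. Define
\[
W=\min_{1\le j\le m}\frac jm L_{(j)},\qquad G_t(w)=\nu_t(W\le w).
\]
Note that \(L_i\ge W\) for every \(i\).
\begin{prop}
\label{prop:sufficient}
Let \(\rho>1\), and suppose \(W\ge1/\rho\) almost surely under both \(\nu_0\) and \(\nu_1\). Suppose also that, for every finite \(w\ge1/\rho\),
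\begin{align}
\Delta(w)&:=\rho-1/w-G_0(w)\ge0,\label{eq:suff-zero}\\
G_1(w)&\le\rho-1+r_0\,w\,\Delta(w).\label{eq:suff-one}
\end{align}
Then \(\rho(\pi)\le\rho\).
\end{prop}
If \(\rho\ge2\), then \eqref{eq:suff-one} follows from \eqref{eq:suff-zero}. The idea of the proof is that a rule with many more accidents than its competitor faces drivers with a much higher prior. Weaker messages then suffice to make them careful. The next lemma quantifies this.

\begin{lem}
\label{lem:compare}
Fix an instance and \(y\). Suppose equilibria of \(m\)-channel rules \(\pi\) and \(\sigma\) have accident probabilities \(P\) and \(P^*\), where \(\rho>1\) and \(\rho P^*<P<1\). Put
\[
\delta=Pq,\qquad\kappa=\frac{\rho-\delta}{1-\delta},\qquad Z=\frac1m\sum_{i=1}^mL_i^*.
\]
Then \(\kappa\ge\rho\), and any message vectors \(s\) of \(\pi\) and \(s^*\) of \(\sigma\) with \(Z(s^*)<\kappa W(s)\) satisfy \(D(s)\le D^*(s^*)\).
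\end{lem}
\begin{pf}[Lemma~\ref{lem:compare}]
The function \((\rho-z)/(1-z)\) increases on \([0,1)\), so \(\rho\le\kappa\le(\rho-P)/(1-P)\). Let \(\omega=P/(1-P)\) and \(\omega^*=P^*/(1-P^*)\). Since \(\omega^*<P/(\rho-P)\), we obtain \(\kappa\omega^*<\omega\).

Pair the channels of the two vectors by the rank of their likelihood ratios. For every \(j\),
\[
L^*_{(j)}\le\frac mjZ<\kappa\frac mjW\le\kappa L_{(j)}.
\]
If \(L_{(j)}=\infty\), that channel is careful under \(\pi\). Otherwise, since \(L_{(j)}>0\),
\begin{align*}
\omega^*(1-q+qL^*_{(j)})&\le\kappa\omega^*(1-q+qL_{(j)})\\
&<\omega(1-q+qL_{(j)}).
\end{align*}
By (M2), the channel is no more reckless than its partner. Also \(\xn\le\xn^*\) by (M1). Summing over the groups proves the lemma.
\end{pf}

\begin{pf}[Proposition~\ref{prop:sufficient}]
Fix an instance, \(y\), and a rule \(\sigma=(\nu_0^*,\nu_1^*)\). Suppose that \(P=\Pne(\pi,y)\) and \(P^*=\Pne(\sigma,y)\) satisfy \(P>\rho P^*\).

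If \(q=0\), every group has \(v=1\) almost surely, and (M1) and \eqref{eq:consistency} give \(P\le P^*\). If \(P=1\), everyone is careful almost surely because \(W>0\), so \(P=p(0)\le P^*\). Both are contradictions. Thus Lemma~\ref{lem:compare} applies, with \(0<\delta<1\).

The unconditional message laws are
\[
\nu=(1-\delta)\nu_0+\delta\nu_1,\qquad
\nu^*=(1-P^*q)\nu_0^*+P^*q\,\nu_1^*.
\]
We claim that, for every \(t\ge0\),
\begin{equation}
\label{eq:tails}
\nu\bigl(p(D)>t\bigr)\le\rho\,\nu^*\bigl(p(D^*)>t\bigr).
\end{equation}
Integrating over \(t\) and using \eqref{eq:consistency} then gives \(P\le\rho P^*\), the desired contradiction.

If \(p((1-y)\xn)>t\), the probability on the right of \eqref{eq:tails} is \(1\), because \(\xn^*\ge\xn\). Assume therefore that \(p((1-y)\xn)\le t\), and let
\[
A=\{s:W(s)\ge1/\rho,\ p(D(s))>t\}.
\]
The left side of \eqref{eq:tails} is \(\nu(A)\), so we may take \(A\) nonempty. For each \(s\in A\), some channel \(i\) has \(x_i(s_i)>0\). By \eqref{eq:response}, some \(r>r_0\) then satisfies \(rP(1-q+qL_i)\le1-P\). Hence \(r_0\delta W(s)\le1-\delta\). Setting \(w=\sup_AW\), we obtain
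\[
1/\rho\le w<\infty,\qquad r_0\delta w\le1-\delta.
\]
By \eqref{eq:suff-zero} and \eqref{eq:suff-one},
\begin{align}
\nu(A)&\le(1-\delta)G_0(w)+\delta G_1(w)\notag\\
&\le\rho-\delta-\frac{1-\delta}w-(1-\delta-r_0\delta w)\Delta(w)\notag\\
&\le\rho-\delta-\frac{1-\delta}w.\label{eq:our-tail}
\end{align}

Now consider any \(s^*\) with \(Z(s^*)<\kappa w\). Some \(s\in A\) has \(Z(s^*)<\kappa W(s)\), so Lemma~\ref{lem:compare} gives \(p(D^*(s^*))>t\). By \eqref{eq:lr}, the mean of \(Z\) under \(\nu_0^*\) is at most \(1\). Markov's inequality, with \(\kappa w\ge1\) and \(P^*q\le\delta/\rho\), yields
\begin{align*}
\rho\,\nu^*\bigl(p(D^*)>t\bigr)
&\ge(\rho-\delta)\Bigl(1-\frac1{\kappa w}\Bigr)\\
&=\rho-\delta-\frac{1-\delta}w.
\end{align*}
Together with \eqref{eq:our-tail}, this proves \eqref{eq:tails}.
\end{pf}

It remains to control the adverse factor. Call a rule \emph{ordered} if \(m=1\), or if \(s\sim\nu_0\) and \(s'\sim\nu_1\) can be coupled so that, for each \(i\), either \(s_i'=s_i\) or \(L_i(s_i')>L_i(s_i)\).
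\begin{lem}
\label{lem:adverse}
Let \(\alpha\ge1\). If \(\pi\) is ordered and every \(L_i\) is at least \(1/\alpha\), \(\nu_0\)-almost surely, then \(\alpha(\pi)\le\alpha\).
\end{lem}
\begin{pf}[Lemma~\ref{lem:adverse}]
Every equilibrium of an ordered rule with \(q>0\) satisfies
\begin{equation}
\label{eq:detection}
\E_1\,p(D)\le\E_0\,p(D).
\end{equation}
If a coupling exists, this is immediate from \eqref{eq:order}. If \(m=1\), it holds because the values of \(p(D)\) on \(\{L>1\}\) are no larger than those on \(\{L<1\}\).

Let \(y\le y'\), so that \(q\le q'\), and suppose the corresponding equilibria have \(P'>\alpha P\). By \eqref{eq:lr}, the bound \(L_i\ge1/\alpha\) also holds \(\nu_1\)-almost surely. If \(1/\alpha\le L_i\le1\), then \(v'\ge1/\alpha\) and \(v\le1\). If \(1<L_i<\infty\), then \(v'\ge v\ge1\). In both cases \(P'v'\ge P\max\{1,v\}\), so (M1) gives
\[
x_i'(s_i)\le\min\{\xn,x_i(s_i)\}.
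\]
This also holds when \(L_i=\infty\). Since \(\xn'\le\xn\), it follows that \(D'\le D\) almost surely under both laws. Using \(Pq\le P'q'\), and \eqref{eq:detection} at \(y'\) if \(q'>0\), we get
\[
P'\le(1-Pq)\,\E_0\,p(D')+Pq\,\E_1\,p(D')\le P,
\]
a contradiction.
\end{pf}

\subsection{Proofs of Main Theorems}
The first two theorems follow directly.
\begin{pf}[Theorem~\ref{thm:adverse}]
By \eqref{eq:lr}, \(\ell_{\min}\le1\). Proposition~\ref{prop:necessary}(a) and Lemma~\ref{lem:adverse} give \(\alpha(\pi)=1/\ell_{\min}\). If \(\ell_{\min}=1\), then \eqref{eq:lr} forces \(L=1\) almost surely, so \(\nu_0=\nu_1\).
\end{pf}

\begin{pf}[Theorem~\ref{thm:tuned}]
The silent rule \(\pi_0\) has \(W=1/m\). It satisfies the hypotheses of Proposition~\ref{prop:sufficient} with \(\rho=m+1\), so \(C\le m+1\).

Conversely, consider \(T(1,r,1/r)\) at \(y=1\), with any \(\beta\). If \(P<1/(1+r)\), everyone is reckless when nothing is detected. Then \(P\ge(1-P)/r\), a contradiction. Thus \(\Pne(\pi_\beta,1)\ge1/(1+r)\), and Lemma~\ref{lem:benchmark} gives \(C\ge(1+r+rm)/(1+r)\). Let \(r\to\infty\).
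\end{pf}

The remaining constructions use messages that equal their own likelihood ratios. For a law \(\lambda\) on \((0,\infty)\) with mean \(M\le1\), define
\begin{equation}
\label{eq:tilt}
\widehat\lambda(d\ell)=\ell\,\lambda(d\ell)\ \text{ on }(0,\infty),\qquad
\widehat\lambda(\{\infty\})=1-M.
\end{equation}
A channel with marginals \(\lambda\) and \(\widehat\lambda\) has \(L_i(s_i)=s_i\).

\begin{pf}[Theorem~\ref{thm:broadcast}]
Put
\[
\gamma=\alpha e^{\rho/\alpha-\rho},\qquad u_0=\rho-\alpha,\qquad u_1=\rho-\gamma.
\]
Then \(0\le u_0\le u_1<\rho\), and
\begin{equation}
\label{eq:switch}
\int_0^{u_1}\max\Bigl\{\frac1\alpha,\frac1{\rho-u}\Bigr\}du
=\frac{u_0}\alpha+\ln\frac\alpha\gamma=\rho-1.
\end{equation}

\emph{Necessity.} Let a rule achieve \((\alpha,\rho)\), and write \(Q=Q_1\) and \(B(u)=\int_0^uQ\). By \eqref{eq:lr}, \(B(1)\le1\). Proposition~\ref{prop:necessary} gives
\[
Q(u)\ge\max\{1/\alpha,\,1/(\rho-u)\}.
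\]
Integrating the second bound shows that \(\rho\ge e/(e-1)>3/2\). If \(u_1\ge1\), then \(\gamma\le\rho-1\), and \eqref{eq:frontier-one} holds.

Otherwise, \eqref{eq:switch} gives \(B(u_1)\ge\rho-1>1/2\). Take \(u\in(u_1,1)\) and \(\ell=Q(u)\). In the notation of Proposition~\ref{prop:necessary}(b), we have \(F_0\ge u\), and \eqref{eq:lr} gives
\[
\ell F_0\ge F_1\ge B(u)>1/2.
\]
Hence \eqref{eq:test} applies to every \(r>r_0\). Letting \(r\downarrow r_0\), we find
\[
r_0(\rho-u)Q(u)\ge Y(u):=r_0+1-\rho+B(u).
\]
The function \(Y\) is absolutely continuous, with \(Y(u_1)\ge r_0\) and \(Y'=Q\) almost everywhere. So \((\ln Y)'\ge1/(r_0(\rho-u))\) almost everywhere on \((u_1,1)\). Integrating,
\[
\frac{r_0+2-\rho}{r_0}\ge\frac{Y(1)}{Y(u_1)}\ge\Bigl(\frac\gamma{\rho-1}\Bigr)^{1/r_0},
\]
which is \eqref{eq:frontier-one}.

\emph{Sufficiency.} Assume \eqref{eq:frontier-one}, which forces \(\rho>1\). For \(u\in[0,\rho)\), now define
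\begin{equation}
\label{eq:rule}
Q(u)=
\begin{cases}
1/\alpha,&u\le u_0,\\[2pt]
1/(\rho-u),&u_0\le u\le u_1,\\[2pt]
\gamma^{1/r_0}(\rho-u)^{-1-1/r_0},&u\ge u_1,
\end{cases}
\end{equation}
and again \(B(u)=\int_0^uQ\). The function \(Q\) is continuous and weakly increasing, and \((\rho-u)Q(u)\ge1\). Moreover,
\begin{equation}
\label{eq:budget}
B(u)\le\rho-1+r_0\bigl((\rho-u)Q(u)-1\bigr).
\end{equation}
For \(u\le u_1\), this follows from \eqref{eq:switch}. For \(u\ge u_1\), direct integration gives equality. If \(u_1\ge1\), then \(B(1)\le\rho-1\le1\). If \(u_1<1\), then \(B(1)\le1\) by \eqref{eq:budget} and \eqref{eq:frontier-one}.

We may therefore let \(\nu_0\) be the law of \(Q(U)\), with \(U\) uniform on \([0,1]\), and take \(\nu_1=\widehat{\nu_0}\) as in \eqref{eq:tilt}. Then \(W=L\ge1/\alpha\ge1/\rho\), and \(\alpha(\pi)\le\alpha\) by Lemma~\ref{lem:adverse}.

Fix a finite \(w\ge1/\rho\), and let \(u=G_0(w)\). If \(u=0\), then \(G_1(w)=0\), and \eqref{eq:suff-zero}--\eqref{eq:suff-one} hold. If \(u>0\), then \(Q(u)\le w\) and \(G_1(w)=B(u)\). Hence
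\[
w\Delta(w)=(\rho-u)w-1\ge(\rho-u)Q(u)-1\ge0.
\]
This gives \eqref{eq:suff-zero}, and with \eqref{eq:budget} it gives \eqref{eq:suff-one}. Proposition~\ref{prop:sufficient} yields \(\rho(\pi)\le\rho\).

\emph{The least ratio.} By Proposition~\ref{prop:necessary}(c), every broadcast has \(\ell_{\min}\ge1/\rho(\pi)\). Theorem~\ref{thm:adverse} then gives \(\alpha(\pi)\le\rho(\pi)\), so it suffices to consider \(\alpha=\rho\). In that case, as \(\rho\) runs over \([1,2]\), the left side of \eqref{eq:frontier-one} decreases strictly from \(1\) to \(2/e\). The right side increases from \(0\) to \(1\), since its logarithmic derivative is
\[
\frac1{\rho-1}-\frac{r_0}{r_0+2-\rho}\ge0.
\]
The two sides therefore cross exactly once. As \(r_0\to\infty\), the right side converges uniformly to \((\rho-1)e^{2-\rho}\), and the crossing converges to \(e/(e-1)\).
\end{pf}

\begin{pf}[Theorem~\ref{thm:channels}]
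\emph{Necessity.} By \eqref{eq:lr}, every rule satisfies
\[
\sum_{j=1}^m\int_0^1Q_j(u)\,du=\sum_{i=1}^m\E_0L_i\le m.
\]
Parts (a) and (c) of Proposition~\ref{prop:necessary} then give \eqref{eq:frontier-many}. Part (c) alone shows, with no assumption on \(\alpha(\pi)\), that \(\rho(\pi)\le\rho\) requires
\begin{equation}
\label{eq:harmonic}
H_m\ln\frac\rho{\rho-1}\le1.
\end{equation}

\emph{Sufficiency.} Condition \eqref{eq:frontier-many} implies \eqref{eq:harmonic}. Since \(H_m\ge3/2>1/\ln2\), it follows that \(\rho>2\).

To define \(\nu_0\), draw \(U\) uniformly from \([0,1]\) and, independently, a uniform permutation \(\tau\) of the channels. Send
\[
s_i=\max\Bigl\{\frac1\alpha,\frac m{\tau(i)(\rho-U)}\Bigr\}.
\]
All channels have the same marginal \(\lambda\), whose mean is the left side of \eqref{eq:frontier-many}.

The law \(\widehat\lambda\) stochastically dominates \(\lambda\). Indeed, \(\widehat\lambda((0,\ell])\le\lambda((0,\ell])\) for \(\ell\le1\), and \(\widehat\lambda((\ell,\infty])\ge\lambda((\ell,\infty))\) for \(\ell\ge1\). The quantile coupling thus gives a Markov kernel that carries \(\lambda\) to \(\widehat\lambda\) and never lowers its input. Define \(\nu_1\) by drawing from \(\nu_0\) and applying this kernel independently to each coordinate.

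The resulting rule has \(L_i=s_i\ge1/\alpha\) and is ordered, so \(\alpha(\pi)\le\alpha\) by Lemma~\ref{lem:adverse}. Under both laws, \(W\ge1/(\rho-U)\ge1/\rho\). For \(w\ge1/\rho\), therefore,
\[
G_0(w)\le\Pr(U\le\rho-1/w)\le\rho-1/w.
\]
This is \eqref{eq:suff-zero}, and \eqref{eq:suff-one} follows because \(\rho>2\). Proposition~\ref{prop:sufficient} gives \(\rho(\pi)\le\rho\).

Finally, for \(\alpha=\rho\), condition \eqref{eq:frontier-many} reduces to \eqref{eq:harmonic}. Its least solution is \(\rho=1/(1-e^{-1/H_m})\).
\end{pf}

\section{Discussion}
\label{sec:discussion}
The lower bounds use only \(q(y)=y\) and the adoption levels \(0\) and \(1\), and the rule plays no role at \(y=0\). They therefore remain valid for a designer who knows \(q\) and changes the rule with \(y\), but who knows neither the accident cost nor \(p\). In the worst case, tracking adoption is of no help without knowledge of the drivers or the road.

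The middle branch of \eqref{eq:rule} has message density \(1/\ell^2\). Equalizing distributions of this kind are familiar from robust pricing \citep{bergemann2008} and robust persuasion \citep{babichenko2022}. On its own, that branch would give the ratio \(e/(e-1)\). The last branch accounts for reckless driving after an accident has been detected, which is not negligible when accident costs are small. This effect does not bind once \(\rho\ge2\), which explains why Theorem~\ref{thm:channels} is independent of \(r_0\).

The benefit of extra channels comes from the correction made by \citet{liu2026}. Under the earlier equation \(P=p(\E D)\), broadcasting \((i,s_i)\) for a uniformly random \(i\) reproduces the accident probability of any \(m\)-channel rule. Under \(P=\E\,p(D)\), the joint behavior of the channels matters. Our test instances exploit this with ramp-shaped risk functions when \(m\ge2\), whereas linear ones suffice when \(m=1\).

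A single warning light already beats the ratio \(2\). Turn it on with probability \(4/9\) after a detection and \(1/3\) otherwise. Its likelihood ratios are \(4/3\) and \(5/6\), so its adverse factor is \(6/5\). Proposition~\ref{prop:sufficient} applies with \(\rho=28/15\), as can be checked at the two atoms. At \(w=5/6\), we have \(\Delta=0\) and \(G_1=5/9<\rho-1\). At \(w=4/3\), we have \(w\Delta=7/45>2-\rho\).

These comparisons are between worst-case guarantees. In a particular instance, an optimal fixed rule can be less safe than silence, by at most its adverse factor. The guarantees also rely on drivers interpreting false alarms correctly and, for \(m\ge2\), on their not observing other channels.

\section{Conclusion}
\label{sec:conclusion}
For Bayesian drivers on any number of equally populated channels, we have found the exact trade-off between the competitive ratio of a fixed warning rule and its adverse effect under growing adoption. A rule that knows nothing about the instance can have a better worst-case ratio than an optimally tuned display probability, but only if it allows adoption to do some harm. The corresponding limits remain open for rules that adapt to observed accident rates, and for several channels when the risk function is known to be convex.

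\end{document}
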